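# Limits No More: Exact Selection of the Minimum-Norm Dual with Probe Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A degenerate linear program (LP) may have many dual optimal solutions. The Low-Granularity Model (LGM) of Liang and Guo adds probe variables to the LP and selects the dual optimum of minimum Euclidean norm, in the limit of infinitely many probes of vanishing size. We remove both limits. Consider LPs with integer data, a finite optimum, $m$ rows, matrix entries bounded by $U$ in absolute value, and penalty $\theta$ on the artificial variables. We construct the *Euclidean Probe Model* (EPM), which adds $O(m^2\log(2mU)+m\log\theta)$ probe variables and auxiliary rows that depend only on $m$, $U$ and $\theta$. In every dual optimal solution of the EPM, the prices of the original rows are exactly the minimum-norm dual optimum of the original LP. We also prove that, for $m\ge48$ and $\theta\ge2$, every fixed probe system with this property needs $\Omega(m^2\log(U+1))$ variables, and that single-row probes of the LGM type need exponentially many. The size of the EPM is thus optimal up to a constant factor when $U\ge m\ge48$ and $2\le\theta\le U^m$. The main tool is a system of $O(\log H)$ linear inequalities that implies $w\ge t^2$ and admits equality at every fraction $t=p/q$ with $0\le p\le H$ and $1\le q\le H$.

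**Keywords** Degeneracy · linear programming · probe variables · minimum-norm dual solution · extended formulation

## 1 Introduction

Column generation and related decomposition algorithms are steered by the dual values of a master problem. When that problem is degenerate, its dual optima may fill a polytope of high dimension, and the solver's choice among them determines which columns appear next [Lübbecke and Desrosiers, 2005]. It is natural to ask for a model that makes a canonical choice and is still an LP.

Liang and Guo [2026] proposed such a model. Their LGM adds $K+1$ probe variables to each row, with equally spaced costs and upper bound $1/(MK)$. Their Theorem 2 states that, as $K\to\infty$ and $M\to\infty$, the dual solution becomes unique and minimizes $\sum_j\pi_j^2$ among the dual optima. Their results on the center of the dual optimal polytope rest on this theorem.

Two issues remain. The first is that the conclusion can fail for arbitrarily large finite parameters, as Example 1 shows. Known alternatives either solve a quadratic program, solve a sequence of LPs, or return an approximation that must be rounded afterwards. The second issue is size: it has not been determined how many probe variables an exact choice requires.

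We address both issues for LPs with integer data, a finite optimum, $m$ rows, matrix entries of absolute value at most $U$, and artificial penalty $\theta$. We allow probe variables to be linked by auxiliary rows, and we use this freedom to encode the Euclidean algorithm. The resulting EPM has $O(m^2\log(2mU)+m\log\theta)$ probes. For an explicit finite $M$, its prices on the original rows are unique and equal the minimum-norm dual optimum (Theorem 2). The same probes serve all such LPs, whatever their columns, costs and right-hand sides. To our knowledge, no exact linear model of this kind and of polynomial size was known.

Moreover, for $m\ge48$ and $\theta\ge2$, every exact probe system has at least $\lfloor m/12\rfloor^2\log_2(U+1)$ variables (Theorem 3). This matches our construction when $U\ge m$ and $\theta\le U^m$. For set covering with $\log\theta=O(m\log m)$, the bounds differ by a factor of $O(\log m)$. The auxiliary rows matter: with probes of the LGM type, some row needs exponentially many (Proposition 3).

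Section 2 reviews earlier work. Section 3 builds the EPM, and Section 4 states its exactness and the lower bounds. Section 5 treats the dual optimal center. Section 6 discusses implementation and the scope of the results, and Section 7 concludes. All proofs are in Section 8.

## 2 Literature review

Earlier work approaches the problem from two sides: the regularization of LPs and the linear representation of quadratic functions.

On the regularization side, perturbing the right-hand side [Charnes, 1952] makes the dual unique but selects a vertex. A sufficiently small quadratic penalty selects the minimum-norm optimum exactly [Mangasarian and Meyer, 1979, Mangasarian, 1984], and González-Sanz and Nutz [2024] determined the threshold. Our bound on $M$ uses their argument. The penalized problem is a convex quadratic program, which can be solved exactly in polynomial time [Kozlov et al., 1980]. Piecewise linear penalties keep the master problem linear [du Merle et al., 1999, Ben Amor et al., 2009], and the LGM is a penalty of this kind. Hochbaum and Shanthikumar [1990] solve separable convex problems to a prescribed accuracy through a sequence of piecewise linear problems.

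On the representation side, Ben-Tal and Nemirovski [2001] approximate the three-dimensional second-order cone within $\varepsilon$ using $O(\log(1/\varepsilon))$ inequalities. Kocuk [2021] gives rational versions. Kaibel and Pashkovich [2011] develop the underlying folding device into a theory of reflection relations, and our sorting and halving relations are instances of it. Folding also gives logarithmic descriptions associated with equally spaced points on a parabola [Hrubeš, 2012, Yarotsky, 2017, Beach et al., 2022].

Equal spacing is not enough here, because the denominator of the desired dual is unknown. A uniform grid containing all fractions with denominator at most $N$ has $e^{\Theta(N)}$ points per unit interval, and $N$ is exponential in $m$. Nor can irregular point sets be handled for free: some $n$-gons inscribed in a parabola need $\Omega(\sqrt{n/\log n})$ inequalities in every extended formulation [Fiorini et al., 2012].

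In summary, the exact methods use more than one linear program or a nonlinear one, while the compact linear models are approximate. Our new ingredient is a linear model that is exact at all fractions of bounded height and has logarithmic size. Its fixed recursive schedule is in the spirit of oblivious simulation [Pippenger and Fischer, 1979]. Our lower bound combines the face count of Goemans [2015] with a new family of covering instances.

## 3 Euclidean probe model for linear programs

### 3.1 Probe systems

For positive integers $m,U,\theta$, let $\mathcal P(m,U,\theta)$ be the class of problems

$$
\text{(P)}\qquad \min\ c^\top x+\theta\mathbf 1^\top u\quad\text{s.t.}\quad Ax+u\ge b,\quad x,u\ge0 \tag{1}
$$

with a finite optimum, in which $A,b,c$ are integral, $A$ has $m$ rows, and all entries of $A$ have absolute value at most $U$. The number of columns and the magnitudes of $b$ and $c$ are unrestricted. A *covering instance* has $A\ge0$, $c\ge0$ and $b=\mathbf 1$. For $U=1$, these are the set covering models of Liang and Guo with integer costs.

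The dual maximizes $b^\top\pi$ over the polytope

$$
\mathcal D=\{\pi: A^\top\pi\le c,\ 0\le\pi\le\theta\mathbf 1\}.
$$

Let $\mathcal D^*$ be the optimal face and $\pi^\circ$ its point of minimum Euclidean norm.

**Definition 1 (Probe system).** A *probe system* of size $s$ is a tuple $(G,W,g,h)$ that introduces $s$ variables $d$ and, for $M>0$, turns (P) into

$$
\min\ c^\top x+\theta\mathbf 1^\top u+g^\top d\quad\text{s.t.}\quad Ax+u+Gd\ge b,\quad Wd=h/M,\quad x,u,d\ge0. \tag{2}
$$

The dual of (2) is

$$
\max\ b^\top\pi+h^\top\sigma/M\quad\text{s.t.}\quad \pi\in\mathcal D,\quad G^\top\pi+W^\top\sigma\le g. \tag{3}
$$

The system is *exact* on a class of instances if, for each instance, there is an $M$ such that (3) has an optimal solution and every optimal solution has $\pi=\pi^\circ$.

The tuple is the same for all instances in the class. The LGM is a probe system of size $2m(K+1)$ once slacks are added for its upper bounds. Eliminating $\sigma$ from its dual leaves the objective

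$$
b^\top\pi-\frac1{MK}\sum_{j}\sum_{k=0}^K\max\{\pi_j-\theta k/K,\,0\}. \tag{4}
$$

**Example 1.** Take two jobs and one path of cost 1 that covers both. Then $\pi^\circ=(1/2,1/2)$. Unless $2\theta$ divides $K$, the function (4) is affine near $\pi^\circ$ and locally constant in the feasible direction $(1,-1)$. For such $K$, no value of $M$ makes $\pi^\circ$ the unique dual solution.

We therefore want a penalty that is at least $t^2$ everywhere and equals $t^2$ at every fraction that can be a coordinate of $\pi^\circ$. The rest of this section constructs one.

### 3.2 A fixed schedule for the Euclidean algorithm

Let

$$
k_0=2,\qquad k_1=3,\qquad k_\ell=k_{\ell-1}+k_{\ell-2},\qquad R_\ell=2^{k_\ell}.
$$

Put $\rho_0=\rho_1=0$ and $\rho_\ell=R_{\ell-1}$ for $\ell\ge2$. For integers $p\ge q\ge0$, define

$$
F_\ell(p,q)=\begin{cases}
F_{\ell-2}\big(F_{\ell-1}(p,q)\big), & p<\rho_\ell q\quad\text{(low branch)},\\
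\big(q,\ \operatorname{dist}(p,q\mathbb Z)\big), & \rho_\ell q\le p<R_\ell q\quad\text{(middle branch)},\\
(q,\ p-R_\ell q)\text{ in decreasing order}, & p\ge R_\ell q\quad\text{(high branch)}.
\end{cases}
$$

**Proposition 1.** *The pair $(p',q')=F_\ell(p,q)$ is integral and satisfies $p'\ge q'\ge0$, $p'\le p$ and $q'\le q$. If $p<R_\ell q$, then also*

$$
p'\le q,\qquad q'\le\operatorname{dist}(p,q\mathbb Z)\le q/2,\qquad p'q'\le R_\ell^{-1/3}\,pq .
$$

Fix an integer $H\ge2$, and let $L$ be least with $R_L>H^6$. The possible calls made by $F_L$ form a tree whose root has level $L$. A node $n$ of level $\ell\ge2$ has a first child $n'$ of level $\ell-1$ and a second child $n''$ of level $\ell-2$. Nodes of level 0 or 1 are leaves. Let $\Gamma(n)$ be the set of nodes of level at most $\ell-6$ in the subtree rooted at $n'$. This set is empty for $\ell<6$.

To linearize the recursion, we represent a pair by the triple $\nu(p,q)=(p^2,pq,q^2)$. For $X,X'\in\mathbb R^3$, write

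$$
Q(X)=X_1X_3-X_2^2,\qquad B(X,X')=X_1X_3'+X_3X_1'-2X_2X_2',\qquad \psi_r(X)=X_1-2rX_2+r^2X_3 .
$$

Then $Q(X+X')=Q(X)+Q(X')+B(X,X')$ and $\psi_r(\nu(p,q))=(p-rq)^2$. Our aim is a linear system that forces $Q(w,t,1)=w-t^2$ to be nonnegative.

The *sorting relation* $S\Rightarrow Y$ means

$$
Y_2=S_2,\qquad Y_1+Y_3=S_1+S_3,\qquad Y_3\le S_1,\qquad Y_3\le S_3 .
$$

Each node $n$ has nonnegative triples of variables $X_n$, $Y_n$ for its input and output, and $X_n^i$, $Y_n^i$ for its branches $i\in\{\mathrm{lo},\mathrm{mid},\mathrm{hi}\}$. We drop the subscript $n$ when it is clear. At a node of level $\ell$, set $R=R_\ell$, $\rho=\rho_\ell$, and

$$
\lambda_n=RX_3^{\rm mid},\qquad \Lambda_n=\sum_{\tilde n\in\Gamma(n)}\lambda_{\tilde n}.
$$

The *node constraints* are

$$
X=X^{\rm lo}+X^{\rm mid}+X^{\rm hi},\qquad Y^{\rm lo}+Y^{\rm mid}+Y^{\rm hi}\Rightarrow Y, \tag{5}
$$

$$
X_2^{\rm lo}\le\rho X_3^{\rm lo},\qquad \rho X_3^{\rm mid}\le X_2^{\rm mid}\le RX_3^{\rm mid},\qquad X_2^{\rm hi}\ge RX_3^{\rm hi}, \tag{6}
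$$

$$
Y_1^i\le X_3^i,\qquad Y_3^i\le\psi_\rho(X^i),\qquad Y_3^i\le\psi_R(X^i)\qquad\text{for each branch } i, \tag{7}
$$

$$
Y_3^{\rm lo}+4R\Lambda_n\le\psi_\rho(X^{\rm lo}), \tag{8}
$$

$$
Y^{\rm hi}=\big(X_3^{\rm hi},\ X_2^{\rm hi}-RX_3^{\rm hi},\ \psi_R(X^{\rm hi})\big), \tag{9}
$$

$$
X_{n'}=X^{\rm lo},\qquad X_{n''}=Y_{n'},\qquad Y^{\rm lo}=Y_{n''}. \tag{10}
$$

At a leaf, (10) is replaced by $X^{\rm lo}=Y^{\rm lo}=0$.

### 3.3 Shared division lines

The middle branch at level $\ell$ can be carried out by $k_\ell+1$ halving steps. Giving each node its own steps would cost $\Theta(\log H\log\log H)$ inequalities. Instead, all nodes share six sequences of steps, which we call *lines*. Sharing creates an error in $Q$, and constraint (8) provides the slack that absorbs it.

Give the root the *window* $[0,T]$, where $T=2k_L$. Split the window of a node of level $\ell\ge2$ into a left part of length $2k_{\ell-1}$ for $n'$ and a right part of length $2k_{\ell-2}$ for $n''$. The *slot* of a node $n$ of level $\ell$ is $[\alpha_n,\beta_n]$, where $\alpha_n$ is the left end of its window and $\beta_n=\alpha_n+k_\ell+1$. Assign $n$ to line $\ell\bmod 6$.

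Let $\mathcal K=\{Z\in\mathbb R^3:0\le Z_1\le Z_2\le Z_3\}$. The *halving relation* $Z\to Z'$ means that, for an auxiliary variable $f$,

$$
f\ge0,\qquad f\ge2Z_2-Z_3,\qquad Z'=\big(2(Z_1-f),\ Z_2-f,\ Z_3/2\big).
$$

For each node, define entry and exit triples

$$
E_n=\big(X_1^{\rm mid}/R,\ X_2^{\rm mid},\ RX_3^{\rm mid}\big),\qquad O_n=\big(2Y_3^{\rm mid},\ Y_2^{\rm mid},\ Y_1^{\rm mid}/2\big),
$$

and require

$$
E_n,O_n\in\mathcal K,\qquad Y_1^{\rm mid}=X_3^{\rm mid}. \tag{11}
$$

Each line has its own triples $Z^0,\dots,Z^T\in\mathcal K$, with $Z^0=Z^T=0$, subject to

$$
Z^\tau+\sum_{n:\,\alpha_n=\tau}E_n\ \to\ Z^{\tau+1}+\sum_{n:\,\beta_n=\tau+1}O_n\qquad(0\le\tau<T). \tag{12}
$$

The sums run over the nodes assigned to that line. We call these conditions the *line constraints*.

**Proposition 2.** *(a) The line constraints imply*

$$
\sum_n\big[Q(X_n^{\rm mid})-Q(Y_n^{\rm mid})\big]\ \ge\ -4\sum_n\lambda_n\Lambda_n .
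$$

*(b) Suppose that at each node either $X^{\rm mid}=Y^{\rm mid}=0$, or $X^{\rm mid}=\nu(p,q)$ and $Y^{\rm mid}=\nu(q,\operatorname{dist}(p,q\mathbb Z))$ for some $q>0$ and $0\le p\le Rq$. Then the line constraints can be satisfied.*

### 3.4 The model

Let $\Sigma_H$ consist of all node and line constraints, together with

$$
(w,t,1)\Rightarrow X_{\rm root},\qquad (Y_{\rm root})_2=(Y_{\rm root})_3=0 . \tag{13}
$$

Replace each equation by two inequalities and write $\Sigma_H$ as $\gamma t+C\zeta\le g_0$. Here $\zeta$ collects all variables other than $t$, with $\zeta_1=w$. The EPM attaches one transposed copy of this system to each row of (P). For positive weights $\omega_1,\dots,\omega_m$, it reads

$$
\begin{aligned}
\text{(EPM)}\qquad\min\quad & c^\top x+\theta\mathbf 1^\top u+\sum_{j=1}^m g_0^\top d_j\\
\text{s.t.}\quad & (Ax)_j+u_j+\gamma^\top d_j\ge b_j, && j=1,\dots,m,\\
& C^\top d_j=-(\omega_j/M)\,\mathbf e_1, && j=1,\dots,m,\\
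& x,u,d_1,\dots,d_m\ge0 .
\end{aligned}
$$

This is a probe system in the sense of Definition 1.

## 4 Theoretical advantages of the EPM

We first identify the penalty that the probes impose on the dual values. We then deduce exact uniqueness, and finally bound the number of probes from below.

### 4.1 Dual values and the probe penalty

Let $\varphi_H(t)$ be the infimum of $w$ over the solutions of $\Sigma_H$ with the given $t$. Eliminating the auxiliary variables from the dual of the EPM gives

$$
\max_{\pi\in\mathcal D}\quad b^\top\pi-\frac1M\sum_{j=1}^m\omega_j\,\varphi_H(\pi_j). \tag{14}
$$

**Theorem 1.** *For every integer $H\ge2$, the system $\Sigma_H$ has $O(\log H)$ variables and inequalities, and its coefficients have $O(\log H)$ bits. Furthermore:*

1. *every solution of $\Sigma_H$ satisfies $w\ge t^2$;*
2. *for all integers $0\le p\le H$ and $1\le q\le H$, there is a solution with $t=p/q$ and $w=t^2$.*

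*Every linear system with these two properties has at least $\log_2(H+1)$ inequalities.*

Thus $\varphi_H(t)\ge t^2$ everywhere, with equality at all the fractions in statement 2.

### 4.2 Exact uniqueness of the dual solution

For positive weights $\omega$, let $\pi^\omega$ be the minimizer of $\sum_j\omega_j\pi_j^2$ over $\mathcal D^*$. Unit weights give $\pi^\omega=\pi^\circ$.

**Theorem 2.** *Let $m,U,\theta$ be positive integers and $\omega\in\{1,\dots,U\}^m$. Set*

$$
N=(2mU^2)^m,\qquad H=\theta N,\qquad M\ge 2mU\theta^2N .
$$

*For every instance in $\mathcal P(m,U,\theta)$, the EPM has an optimal solution, and every optimal solution of its dual has $\pi=\pi^\omega$. The EPM adds*

$$
O\big(m^2\log(2mU)+m\log\theta\big)
$$

*variables and rows, none of which depends on $A$, $b$ or $c$.*

With unit weights, this is the conclusion that Theorem 2 of Liang and Guo [2026] reaches in a double limit. Here it holds in one finite LP, with no error and no rounding.

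### 4.3 The number of probe variables required

**Theorem 3.** *Let $m\ge48$, $U\ge1$ and $\theta\ge2$. Every probe system that is exact on the covering instances in $\mathcal P(m,U,\theta)$ has size at least*

$$
\lfloor m/12\rfloor^2\log_2(U+1).
$$

*Consequently, if $U\ge m$ and $\theta\le U^m$, the minimum size of a probe system exact on $\mathcal P(m,U,\theta)$ is $\Theta(m^2\log U)$.*

The lower bound allows arbitrary real coefficients and probes that couple any number of rows. It remains valid if $h$ may depend on the instance.

Call a probe *of LGM type* if it appears in one original row with coefficient 1, has a cost fixed in advance, and is otherwise constrained only to an interval $[0,\epsilon]$. The costs need not be equally spaced, and the bounds $\epsilon$ may differ between probes.

**Proposition 3.** *Let $m\ge48$, $U\ge1$ and $\theta\ge2$. If a system of probes of LGM type is exact on the covering instances in $\mathcal P(m,U,\theta)$, then some row has at least $\frac12(U+1)^{\lfloor m/12\rfloor}$ probes.*

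Taking $U=1$ shows that no choice of probe costs makes the LGM exact on set covering with polynomially many probes.

## 5 Dual optimal central distance

Liang and Guo define the *dual optimal center* $\pi^*$ as the average of the vertices of $\mathcal D^*$. The *dual optimal central distance* (DOCD) of $\pi$ is $\|\pi-\pi^*\|_2^2$. Their Theorems 3 and 4 reach DOCD zero in the limit when the direction of $\pi^*$ is known. Both statements have exact finite versions.

**Corollary 1.** *In the setting of Theorem 2, the EPM prices have DOCD zero if and only if $\sum_j\omega_j\pi_j^*\pi_j$ is constant for $\pi\in\mathcal D^*$. This holds in each of the following cases:*

1. *$b=\mathbf 1$, all components of $\pi^*$ are equal, and $\omega=\mathbf 1$;*
2. *$b>0$, $\pi^*>0$, and $\omega_j$ is proportional to $b_j^2/\eta_j$, where $\eta_j=b_j\pi_j^*/(b^\top\pi^*)$.*

In the second case, one scales the weights to integers and enlarges $U$ if necessary. We retain the assumption that the direction is known. Computing the vertex centroid of a general polytope from its inequalities is #P-hard [Elbassioni and Tiwary, 2008].

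## 6 Implementation and computational issues

The probe blocks can be written down in time polynomial in $m$, $\log U$ and $\log\theta$, and the smallest admissible $M$ has polynomial bit length. In column generation with nonnegative costs, the blocks are added once. Provided $U$ bounds the entries of all columns, Theorem 2 then applies to every restricted master problem.

The results concern exact arithmetic. The coefficients have polynomially many bits but can exceed floating-point precision, and we make no claim about practical running times. Uniqueness refers to the prices $\pi$ of the original rows, which are the ones used in pricing, and not to the multipliers of the auxiliary rows. The optimal value of (P) is recovered exactly as $b^\top\pi$. As in the LGM, the $x$-part of the augmented solution need not solve (P).

## 7 Conclusion

For integer LPs with a finite optimum and bounded matrix entries, one fixed system of polynomially many probe variables selects the minimum-norm dual optimum exactly. Its size is optimal up to a constant factor when $U\ge m\ge48$ and $2\le\theta\le U^m$. Probes of the LGM type need exponential size for the same guarantee. For set covering with $\theta\ge2$ and $\log\theta=O(m\log m)$, the optimal size lies between $\Omega(m^2)$ and $O(m^2\log m)$, and we leave this gap open.

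## 8 Proofs of statements

### Proof of Proposition 1

We use induction on $\ell$. Integrality and the inequalities $p'\ge q'\ge0$, $p'\le p$, $q'\le q$ are immediate in the middle and high branches. They pass to the low branch by composition.

Now let $p<R_\ell q$, so that the branch is low or middle. The bounds $p'\le q$ and $q'\le\operatorname{dist}(p,q\mathbb Z)$ hold by definition in the middle branch. In the low branch they hold after the call to $F_{\ell-1}$, and the second call increases neither entry.

It remains to bound the product. For $\ell\le1$ the branch is middle, and $p'q'\le pq/2\le R_\ell^{-1/3}pq$ because $R_\ell\le8$. For $\ell\ge2$ we have $k_{\ell-1}\le2k_{\ell-2}$, and hence $R_\ell^{1/3}\le R_{\ell-2}\le R_{\ell-1}$. The middle branch gives $p'q'\le q^2\le pq/R_{\ell-1}$, which suffices.

In the low branch, let $(\tilde p,\tilde q)=F_{\ell-1}(p,q)$. If $\tilde p<R_{\ell-2}\tilde q$, the induction hypothesis applies to both calls, and $R_{\ell-1}R_{\ell-2}=R_\ell$ gives the claim. Otherwise, since $\tilde p\le q\le p$,

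$$
p'q'\le\tilde p\tilde q\le\tilde p^{\,2}/R_{\ell-2}\le pq/R_{\ell-2}\le R_\ell^{-1/3}pq. \qquad\square
$$

### Proof of Proposition 2

Every slot lies in the window of its node. For $\ell\ge2$ it lies in the window of the first child, because $k_\ell+1\le2k_{\ell-1}$. Say that two slots *overlap* if they share a unit interval. Windows of nodes that are incomparable in the tree have disjoint interiors. Therefore:

$(*)$ If two distinct nodes on the same line have overlapping slots, then one belongs to the set $\Gamma$ of the other.

**Part (a).** Direct expansion gives $Q(E_n)=Q(X_n^{\rm mid})$ and $Q(O_n)=Q(Y_n^{\rm mid})$. It also shows that $Z\to Z'$ implies

$$
Q(Z')=Q(Z)-f\,(f-2Z_2+Z_3)\le Q(Z). \tag{A.1}
$$

For $Z,Z'\in\mathcal K$, the positive and negative terms of $B$ each total at most $2Z_3Z_3'$, so

$$
|B(Z,Z')|\le2Z_3Z_3'. \tag{A.2}
$$

Fix a line and put $\lambda_n(\tau)=2^{\alpha_n-\tau}\lambda_n$. By (11), the third coordinates of $E_n$ and $O_n$ are $\lambda_n(\alpha_n)$ and $\lambda_n(\beta_n)$, and $\lambda_n\ge0$. Induction on $\tau$ in (12) gives

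$$
Z^\tau_3=\sum_{n:\,\alpha_n<\tau<\beta_n}\lambda_n(\tau).
$$

Let $\chi_\tau$ be the sum of $\lambda_n(\tau)\lambda_{\tilde n}(\tau)$ over unordered pairs of distinct nodes on the line whose slots both contain $[\tau,\tau+1]$. Expand $Q$ on each side of (12). By (A.2), the cross terms total at most $2\chi_\tau$ on the left. On the right all third coordinates are halved, so the cross terms total at least $-\chi_\tau/2$. Hence (A.1) yields

$$
Q(Z^\tau)+\sum_{\alpha_n=\tau}Q(E_n)+\tfrac52\chi_\tau\ \ge\ Q(Z^{\tau+1})+\sum_{\beta_n=\tau+1}Q(O_n).
$$

Sum over $\tau$ and over the six lines. The terms $Q(Z^\tau)$ cancel. An overlapping pair contributes at most $(1+\frac14+\frac1{16}+\cdots)\lambda_n\lambda_{\tilde n}=\frac43\lambda_n\lambda_{\tilde n}$ to the sum of the $\chi_\tau$. By $(*)$, that sum is at most $\frac43\sum_n\lambda_n\Lambda_n$. Since $\frac52\cdot\frac43\le4$, part (a) follows.

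**Part (b).** For $\xi\in[0,1]$ and $\mu\ge0$, let $\xi'=2\min\{\xi,1-\xi\}$. The choice $f=\mu\max\{0,2\xi-1\}$ shows that

$$
\mu(\xi^2,\xi,1)\ \to\ \tfrac\mu2(\xi'^2,\xi',1),
$$

and both triples lie in $\mathcal K$.

Consider a node with $X^{\rm mid}=\nu(p,q)$ and $R=2^k$. Its entry triple has the above form with $\mu=2^kq^2$ and $\xi=p/(2^kq)$. After $i$ steps we have $\mu=2^{k-i}q^2$ and $\xi=p_i/(2^{k-i}q)$, where

$$
p_0=p,\qquad p_{i+1}=\min\{p_i,\ 2^{k-i}q-p_i\}\qquad(0\le i\le k).
$$

Each step preserves the distance to $q\mathbb Z$, and $0\le p_{k+1}\le q/2$. So $p_{k+1}=\operatorname{dist}(p,q\mathbb Z)$. The final triple is $(2p_{k+1}^2,\ p_{k+1}q,\ q^2/2)=O_n$. In particular, (11) holds.

Place each such trajectory in the slot of its node. Let $Z^\tau$ be the sum of the triples at time $\tau$ over the nodes of the line with $\alpha_n<\tau<\beta_n$. Both $\mathcal K$ and the halving relation are closed under addition, so (12) holds. $\square$

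### Proof of Theorem 1

**Part 1: Size.** Minimality of $L$ gives $k_L\le2k_{L-1}\le12\log_2H$. One plus the number of nodes in a tree of level $\ell$ satisfies the same recurrence as $k_\ell$, with initial values $2,2$. The tree therefore has fewer than $k_L$ nodes. The six lines have $2k_L$ steps each. Every node and every step contributes $O(1)$ variables and constraints, and all coefficients have $O(k_L)$ bits.

**Part 2: Every solution satisfies $w\ge t^2$.** First, sorting does not increase $Q$. Indeed, $S\Rightarrow Y$ implies $Y_1-Y_3\ge|S_1-S_3|$. As $Y_1+Y_3=S_1+S_3$, we get $Y_1Y_3\le S_1S_3$, and so $Q(Y)\le Q(S)$.

Next we compare the cross terms at a node. Let $(i,i',r)$ be one of

$$
(\mathrm{lo},\mathrm{mid},\rho),\qquad(\mathrm{lo},\mathrm{hi},R),\qquad(\mathrm{mid},\mathrm{hi},R).
$$

We use the identity

$$
B(X^i,X^{i'})=\psi_r(X^i)X_3^{i'}+X_3^i\,\psi_r(X^{i'})-2\,(X_2^i-rX_3^i)(X_2^{i'}-rX_3^{i'}).
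$$

By (6), the product of the last two factors is nonpositive. By (7) and nonnegativity of the triples,

$$
B(X^i,X^{i'})\ \ge\ Y_3^iX_3^{i'}+X_3^iY_3^{i'}\ \ge\ Y_3^iY_1^{i'}+Y_1^iY_3^{i'}\ \ge\ B(Y^i,Y^{i'}).
$$

For the pair $(\mathrm{lo},\mathrm{mid})$, constraint (8) improves the first inequality by $4R\Lambda_nX_3^{\rm mid}=4\lambda_n\Lambda_n$.

Put $D_n=Q(X_n)-Q(Y_n)$. By (9), $Q(Y^{\rm hi})=Q(X^{\rm hi})$. By (10), $Q(X^{\rm lo})-Q(Y^{\rm lo})=D_{n'}+D_{n''}$, where the right side is read as zero at a leaf. Expanding $Q$ in (5) now gives

$$
D_n\ \ge\ D_{n'}+D_{n''}+Q(X_n^{\rm mid})-Q(Y_n^{\rm mid})+4\lambda_n\Lambda_n .
$$

Sum over the tree and apply Proposition 2(a) to obtain $D_{\rm root}\ge0$. By (13),

$$
w-t^2=Q(w,t,1)\ge Q(X_{\rm root})\ge Q(Y_{\rm root})=0 .
$$

**Part 3: Equality at fractions.** Let $t=\hat p/\hat q$ with $0\le\hat p\le H$ and $1\le\hat q\le H$. Run $F_L$ on these two integers in decreasing order. If the smaller is zero, the pair is unchanged. Otherwise Proposition 1 bounds the product of the output entries by $H^2R_L^{-1/3}<1$. In both cases the second output entry is zero.

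Suppose node $n$ is called with input $(p,q)$, takes branch $i$, and returns $(p',q')$. Set

$$
X_n=X_n^i=\nu(p,q),\qquad Y_n=\nu(p',q').
$$

Set $Y_n^i=\nu(p',q')$ if the branch is low or middle, and $Y_n^i=\nu(q,p-Rq)$ if it is high. Set all remaining node triples to zero.

Constraints (5), (6), (9) and (10) follow from the definition of $F_\ell$. In the low and middle branches, (7) follows from Proposition 1, because $\operatorname{dist}(p,q\mathbb Z)\le|p-rq|$ for every integer $r$. In the high branch, it follows from $0\le p-Rq\le p-\rho q$. The line constraints can be met by Proposition 2(b).

It remains to check (8). If $\Lambda_n=0$, it is contained in (7). Suppose $\Lambda_n>0$. Then $\ell\ge6$, and both $n$ and $n'$ take the low branch. Hence $p<R_{\ell-2}q\le R_{\ell-1}q/2$, and

$$
\psi_\rho(X^{\rm lo})=(R_{\ell-1}q-p)^2\ge\tfrac14R_{\ell-1}^2q^2 .
$$

The call at $n$ unrolls into a sequence of middle and high operations on a single pair. The second entry of this pair starts at $q$, never increases, and is at least halved by each middle operation. Therefore $\Lambda_n\le\frac43R_{\ell-6}q^2$. Also $Y_3^{\rm lo}\le q^2/4$, so

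$$
Y_3^{\rm lo}+4R_\ell\Lambda_n\le6R_\ell R_{\ell-6}\,q^2 .
$$

The recurrence gives

$$
2k_{\ell-1}-k_\ell-k_{\ell-6}=k_{\ell-3}-k_{\ell-6}=2k_{\ell-5}\ge6 .
$$

Thus $\frac14R_{\ell-1}^2\ge16R_\ell R_{\ell-6}$, which proves (8).

Finally, $\nu(\hat p,\hat q)\Rightarrow X_{\rm root}$. All relations used are homogeneous in the triples and the variables $f$. Dividing them by $\hat q^2$ gives a solution of $\Sigma_H$ with $(w,t,1)=\nu(\hat p,\hat q)/\hat q^2=(t^2,t,1)$.

**Part 4: Lower bound.** In any system with the two properties, the inequality $w-2it+i^2\ge0$ is valid for $i=0,\dots,H$. It defines a nonempty face on which $t=i$. These $H+1$ faces are distinct. A system of $s$ inequalities has at most $2^s$ nonempty faces, so $2^s\ge H+1$. $\square$

### Proof of Theorem 2

Write $\bar\pi=\pi^\omega$ and $\Omega=\operatorname{diag}(\omega)$.

**Part 1: The coordinates of $\bar\pi$ have bounded height.** Let $V\pi=v$ be a maximal linearly independent set of constraints of $\mathcal D$ that are tight at $\bar\pi$. The set may be empty.

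For $\delta\in\ker V$ and small $\varepsilon>0$, both points $\bar\pi\pm\varepsilon\delta$ lie in $\mathcal D$. As $\bar\pi$ maximizes $b^\top\pi$, both lie in $\mathcal D^*$. Minimality of $\bar\pi$ then gives $\delta^\top\Omega\bar\pi=0$. Hence, for some $\mu$,

$$
\begin{pmatrix}\Omega&V^\top\\V&0\end{pmatrix}\begin{pmatrix}\bar\pi\\\mu\end{pmatrix}=\begin{pmatrix}0\\v\end{pmatrix}.
$$

The matrix is nonsingular because $\Omega$ is positive definite and $V$ has independent rows. It is integral, has order at most $2m$, and has entries of absolute value at most $U$. By Hadamard's inequality, its determinant is at most $(\sqrt{2m}\,U)^{2m}=N$ in absolute value.

Since $v$ is integral, Cramer's rule gives $\bar\pi_j=p_j/q$ with integers $1\le q\le N$ and $0\le p_j\le\theta q\le H$. By Theorem 1,

$$
\varphi_H(\bar\pi_j)=\bar\pi_j^2\qquad\text{for all }j. \tag{A.3}
$$

**Part 2: The bound on $M$.** By the same determinant bound, the coordinates of each vertex of $\mathcal D$ have a common denominator at most $(\sqrt m\,U)^m\le\sqrt N$. As $b$ is integral, a nonoptimal vertex falls short of the optimal value by at least $1/N$.

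We claim that every $\pi\in\mathcal D$ satisfies

$$
b^\top(\bar\pi-\pi)+\frac2M\,\bar\pi^\top\Omega(\pi-\bar\pi)\ge0 . \tag{A.4}
$$

It suffices to check the vertices. At an optimal vertex, the first term is zero and the second is nonnegative by minimality of $\bar\pi$. At any other vertex, the first term is at least $1/N$ and the second is at least $-2mU\theta^2/M\ge-1/N$. This proves (A.4).

**Part 3: Uniqueness.** Let $\Phi$ be the objective in (14), with value $-\infty$ where the auxiliary system is infeasible. Use $\varphi_H(t)\ge t^2$, then (A.3) and (A.4). For every $\pi\in\mathcal D$,

$$
\begin{aligned}
\Phi(\bar\pi)-\Phi(\pi)&\ge b^\top(\bar\pi-\pi)+\frac1M\big(\pi^\top\Omega\pi-\bar\pi^\top\Omega\bar\pi\big)\\
&\ge\frac1M(\pi-\bar\pi)^\top\Omega(\pi-\bar\pi).
\end{aligned}
$$

So $\bar\pi$ is the unique maximizer of (14), and the maximum is finite. The dual of the EPM thus has an optimal solution, and all its optimal solutions have $\pi=\bar\pi$. By LP duality, the EPM has an optimal solution as well.

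The EPM contains $m$ copies of a system of size $O(\log H)$, and $\log H=O(m\log(2mU)+\log\theta)$. This gives the size bound. $\square$

### Proof of Theorem 3

Let $r=\lfloor m/12\rfloor\ge4$, $\kappa=U+1$, and

$$
\mathcal G=\{i\kappa^{-2r}: i=0,\dots,\kappa^r-1\}.
$$

We construct one covering instance for each point of $\mathcal G^{2r}$ and show that few of these instances can share a set of tight probe inequalities.

**Part 1: A family of affine spaces.** Each point of $\mathcal G^{2r}$ has a unique expansion

$$
y^\Delta=\sum_{i=1}^r\kappa^{-r-i}\Delta_i^\top ,
$$

where $\Delta_1,\dots,\Delta_r$ are the rows of a digit matrix $\Delta\in\{0,\dots,U\}^{r\times2r}$.

The number $\Delta_iy^\Delta$ is a nonnegative multiple of $\kappa^{-2r}$. It is smaller than $2r\kappa^{1-r}$, which is at most 1 because $r\ge4$. We can therefore write

$$
\Delta_iy^\Delta=\sum_{l=1}^{2r}\mu_{il}\kappa^{-l},\qquad\mu_{il}\in\{0,\dots,U\}.
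$$

In the variables $\xi=(y,z,z')\in(\mathbb R^{2r})^3$, consider the equations

$$
\begin{aligned}
&z'=z,\qquad Uz_1+z_1'=1,\qquad Uz_{l+1}+z_{l+1}'=z_l\quad(1\le l<2r),\\
&\Delta_iy=\sum_{l=1}^{2r}\mu_{il}z_l\quad(1\le i\le r).
\end{aligned} \tag{A.5}
$$

All coefficients are integers of absolute value at most $U$. The solutions are given by $z_l=z_l'=\kappa^{-l}$ and $y\in y^\Delta+\ker\Delta$. Here $\dim\ker\Delta\ge r$.

Since $y^\Delta$ lies in the row space of $\Delta$, the minimum-norm solution of (A.5) has $y=y^\Delta$. All its coordinates have absolute value less than 1.

**Part 2: Covering instances.** We describe the instance through its dual constraints, with $b=\mathbf 1$.

- For each of the $6r$ coordinates $\xi_j$, create two prices $\pi_j^+,\pi_j^-$ and the constraint $\pi_j^++\pi_j^-\le2$.
- For each of the remaining $m-12r$ rows, create the constraint that its price is at most 1.
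- Split each nontrivial equation of (A.5) into two inequalities $a^\top\xi\le a_0$. For each of them, create the constraint
$$
\sum_j\max\{a_j,0\}\,\pi_j^++\sum_j\max\{-a_j,0\}\,\pi_j^-\le a_0+\|a\|_1 .
$$

This is a covering instance in $\mathcal P(m,U,\theta)$. Under the substitution $\pi_j^\pm=1\pm\xi_j$, the last constraint becomes $a^\top\xi\le a_0$.

The first two groups of constraints bound the dual objective by $m$, and Part 1 shows that this value is attained. Since $\theta\ge2$, the face $\mathcal D^*$ consists of the points with $\pi_j^\pm=1\pm\xi_j$ and remaining prices equal to 1, where $\xi$ solves (A.5) and $\|\xi\|_\infty\le1$. On this face, $\|\pi\|_2^2=m+2\|\xi\|_2^2$.

Let $\iota(y)\in\mathbb R^m$ be the price vector obtained from $y$ by setting $z_l=z_l'=\kappa^{-l}$. The map $\iota$ is affine, injective, and independent of $\Delta$. For the instance belonging to $\Delta$, we have shown that

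$$
\pi^\circ=\iota(y^\Delta),\qquad \iota(y^\Delta+\delta)\in\mathcal D^*\ \text{ for all sufficiently small }\delta\in\ker\Delta. \tag{A.6}
$$

**Part 3: Counting.** Consider an exact probe system of size $s$. For $I\subseteq\{1,\dots,s\}$, let $\mathcal A_I$ be the set of $(y,\sigma)$ that satisfy with equality the rows $I$ of

$$
G^\top\iota(y)+W^\top\sigma\le g .
$$

Let $\mathcal V_I$ be the projection of $\mathcal A_I$ onto $y$. These affine spaces do not depend on the instance.

For a given $\Delta$, exactness provides an optimal solution $(\iota(y^\Delta),\sigma)$ of (3). Let $I$ be its set of tight probe inequalities, so that $y^\Delta\in\mathcal V_I$.

Suppose $\dim\mathcal V_I>r$. Then the direction space of $\mathcal V_I$ contains a nonzero $\delta\in\ker\Delta$, which lifts to a direction $(\delta,\delta')$ of $\mathcal A_I$. By (A.6), both points

$$
\big(\iota(y^\Delta\pm\varepsilon\delta),\ \sigma\pm\varepsilon\delta'\big)
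$$

are feasible for (3) when $\varepsilon>0$ is small. Their midpoint is optimal and the objective is linear, so both are optimal. This contradicts exactness. Hence $\dim\mathcal V_I\le r$.

An affine space of dimension at most $r$ projects injectively onto some $r$ coordinates. It therefore contains at most $|\mathcal G|^r=\kappa^{r^2}$ points of $\mathcal G^{2r}$. At most $2^s$ such spaces cover all $\kappa^{2r^2}$ points, so

$$
s\ge r^2\log_2\kappa .
$$

The argument used neither $h$ nor $M$. When $U\ge m$ and $\theta\le U^m$, Theorem 2 with unit weights gives the matching upper bound $O(m^2\log U)$. $\square$

### Proof of Proposition 3

For probes of LGM type with costs $c_{jk}$ and bounds $\epsilon_{jk}$, the dual maximizes

$$
b^\top\pi-\sum_{j,k}\epsilon_{jk}\max\{\pi_j-c_{jk},0\}
$$

over $\mathcal D$. Use the instances from the preceding proof, and suppose that every row has fewer than $\kappa^r/2$ probes.

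Each coordinate $y_j$ corresponds to two rows, with prices $1+y_j$ and $1-y_j$. Fewer than $\kappa^r=|\mathcal G|$ values of $y_j$ make either price equal to a probe cost in its row. We can therefore choose $y^\Delta\in\mathcal G^{2r}$ that avoids these values in every coordinate.

All other prices in $\iota(y)$ are constant. Hence the objective, composed with $\iota$, is affine near $y^\Delta$. By (A.6), the point $\pi^\circ$ lies in the interior of a feasible segment on which the objective is affine. It cannot be the unique maximizer. $\square$

### Proof of Corollary 1

The average $\pi^*$ of all vertices of $\mathcal D^*$ lies in the relative interior of $\mathcal D^*$. It therefore minimizes $\pi^\top\Omega\pi$ over $\mathcal D^*$ if and only if $\Omega\pi^*$ is orthogonal to every difference of two points of $\mathcal D^*$. This is the stated condition, and by Theorem 2 the EPM returns the minimizer.

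In the first case, $\Omega\pi^*$ is a multiple of $\mathbf 1=b$. In the second, $\omega_j\pi_j^*$ is proportional to $b_j^2\pi_j^*/\eta_j=(b^\top\pi^*)\,b_j$, so $\Omega\pi^*$ is again a multiple of $b$. Since $b^\top\pi$ is constant on $\mathcal D^*$, the condition holds in both cases. $\square$
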